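# The Cost of Unbalanced Traffic in the Linear Shift Deterministic Y-Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-directional and cyclic communication over the linear shift deterministic Y-channel can only carry traffic in which each user sends as much as it receives. The cost of the remaining imbalance is studied for $K$ users. Let $B$ be the bi-directional traffic, $N$ the remaining one-way traffic, and $U$ the total imbalance of the users. A lower bound on the required number of relay levels is derived, valid for every $K$, all gains and all codes. It equals $B+\frac23N+\frac{U}{2\sqrt3}$ for $U\le N/\sqrt3$, and $B+\frac34N+\frac{U^2}{4N}$ otherwise. A strategy based on product codes shows that no larger function of $(B,N,U)$ is a valid bound for all $K$. For bounded, non-constant i.i.d. demands and equal or slowly decaying gains, $U$ has order $K^{3/2}$ and the bound is achieved within $o(K^{3/2})$ in probability. Cyclic and uni-directional communication alone cannot reduce the coefficient of $U$ below $1/3$.

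## I. Introduction

In multi-way relaying, a relay saves resources by forwarding combinations of messages, which the users resolve with the help of what they sent. The deterministic model of [1] allows this saving to be measured exactly. For separate pairs of users it is described by the cut-set bounds [2].

In the Y-channel, every user has a message for every other user. Chaaban and Sezgin [3] found the capacity region of the deterministic Y-channel with three users. Their scheme first serves bi-directional traffic, then cyclic traffic, and forwards the rest uncoded. Their converse uses genie-aided bounds. The four-user region was found in [4]. Cycles of all lengths were used in [5] for the $K$-user MIMO Y-channel, and were proposed there as a route to the $K$-user deterministic region. The downlink alone is an index coding problem, for which cyclic codes were shown to be optimal with three users in [6] and with four in [7].

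This paper concerns the last step of the scheme in [3]. On a cycle, each user sends one bit for every bit it receives. Whenever some user has a surplus, part of the traffic is therefore left uncoded, which costs at least $1/3$ of a level per unit of surplus beyond the cost of cyclic communication. Is this price necessary, and if not, what is the right one?

We show that for many users with random demands the right price is $1/(2\sqrt3)$. For example, with equal gains and independent demands uniform on $[0,1]$, the least number of relay levels is
$$\frac{5}{18}K^2+\frac{K^{3/2}}{12\sqrt\pi}+o(K^{3/2})$$
in probability. The converse holds for all $K$ and all demands, and covers nonlinear and adaptive codes. When $K$ is unrestricted, it gives the exact trade-off between imbalance and efficiency. Achievability uses a fourth strategy, which we call grid communication. We do not determine the whole capacity region for a fixed $K$.

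The converse uses a long sequence of genies, each chosen by an optimization that depends on the code. Its ingredients are concave envelopes [8], entropic Brascamp–Lieb inequalities [9], and the copy argument of Zhang and Yeung [10]. The iteration was suggested by Harder–Narasimhan filtrations and by the rank argument for linear regenerating codes in [11]. Grid communication uses a product [12] of Reed–Solomon codes. Its simplest case corresponds to the single-parity layers of [13], and related polynomial codes on bipartite graphs are used for undirected networks in [14].

Section II gives the model, Section III the converse, and Section IV the strategies and the capacity results. Section V is a summary. Vectors and matrices are bold and sets are calligraphic. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The symbol $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbols $O_P$ and $o_P$ denote orders in probability as $K\to\infty$.

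## II. System Model

There are $K$ users and one relay, all full-duplex, and there are no direct links. User $j$ has a message $m_{jk}$ of rate $R_{jk}$ for each $k\ne j$. The messages are independent and uniform.

In each of $n$ channel uses, a user's input may depend on its messages and its past outputs, and the relay's input may depend on its past outputs. Each user decodes from its outputs and its own messages. The capacity region $\mathcal C$ is the closure of the set of tuples $\mathbf R$ achievable with vanishing error probability.

### A. The $K$-user deterministic Y-channel

The deterministic Y-channel (DYC) has reciprocal integer gains $n_1\ge\dots\ge n_K\ge 0$, with $n_1\ge1$. Signals lie in $\mathbb F_2^{n_1}$, and
$$\mathbf y_r=\sum_j\mathbf S^{n_1-n_j}\mathbf x_j,\qquad \mathbf y_j=\mathbf S^{n_1-n_j}\mathbf x_r,$$
where $\mathbf S$ is the downward shift. As in [3], we number the relay levels so that user $j$ has access to levels $1,\dots,n_j$ in both directions.

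For $\mathbf R\neq\mathbf 0$, the number of levels required by $\mathbf R$ is
$$L(\mathbf R)=\frac{n_1}{\max\{t:\ t\mathbf R\in\mathcal C\}}.$$
Thus $\mathbf R\in\mathcal C$ if and only if $L(\mathbf R)\le n_1$.

### B. Traffic statistics

Let $d_{jk}=(R_{jk}-R_{kj})^+$, with $d_{jj}=0$. The surplus of user $j$ is $\rho_j=\sum_k(d_{jk}-d_{kj})$. Define
$$B=\sum_{j<k}\min\{R_{jk},R_{kj}\},\qquad N=\sum_{j,k}d_{jk},\qquad U=\sum_j\rho_j^+ .$$
The sum rate is $R_\Sigma=2B+N$, and $0\le U\le N$. Our results are stated in terms of
$$\Lambda(B,N,U)=\begin{cases}B+\dfrac23N+\dfrac{U}{2\sqrt3},&U\le N/\sqrt3,\\[2mm] B+\dfrac34N+\dfrac{U^2}{4N},&U>N/\sqrt3.\end{cases}$$
Equivalently,
$$\Lambda(B,N,U)=B+\max_{1/\sqrt3\le v\le1}\Big[\frac{3-v^2}{4}N+\frac v2U\Big].\tag{1}$$

## III. Upper Bounds

Fix a code from a sequence achieving $\mathbf R$. Let $Z$ denote all the messages, and let $Z_j$ denote those sent or wanted by user $j$. Put $Q_0=\mathbf x_r^n$. This sequence has at most $nn_1$ bits and determines every user's output. Using Fano's inequality, we have
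$$H(Z|Q_0)\ge n(R_\Sigma-n_1),\qquad H\big(Z_j\,\big|\,(m_{jk})_k,Q_0\big)\le n\epsilon_n,\tag{2}$$
where $\epsilon_n\to0$.

All auxiliary random variables below have finite alphabets. For $\mathbf c\in[0,1]^K$, call $Q$ **$\mathbf c$-stable** if every $V$ jointly distributed with $(Z,Q)$ satisfies
$$\sum_jc_jI(V;Z_j|Q)\le I(V;Z|Q).\tag{3}$$
Every $Q$ is $\mathbf 0$-stable. The first lemma shows how a genie can produce stability.

**Lemma 1.** *For every $Q$ and $\mathbf c$ there is a $\mathbf c$-stable $Q'$, containing $Q$ as a component, such that*
$$I(Q';Z|Q)\le\sum_jc_jI(Q';Z_j|Q).\tag{4}$$

*Proof.* Choose $G$ to maximize $\sum_jc_jI(G;Z_j|Q)-I(G;Z|Q)$. For each value of $Q$, this amounts to evaluating the upper concave envelope of the continuous function $P_Z\mapsto H(Z)-\sum_jc_jH(Z_j)$ on a simplex. By Carathéodory's theorem, a finite $G$ attains the maximum.

Let $Q'=(Q,G)$. Comparison with a constant $G$ gives (4). Comparison with $(G,V)$ and the chain rule give (3) for $Q'$. ∎

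The next lemma extracts from stability one inequality for each user.

**Lemma 2.** *Let $Q$ be $\mathbf c$-stable. Then, for every $V$ and $j$,*
$$\sum_{k\ne j}c_k\,I(V;m_{jk},m_{kj}|Q)\le(1-c_j)\,I(V;Z_j|Q).\tag{5}$$
*Moreover, $H(m_{jk},m_{kj}|Q)=0$ whenever $j\neq k$ and $c_j+c_k>1$.*

*Proof.* Let $\tilde V$ have the same joint law with $(Z_j,Q)$ as $V$, and let it be conditionally independent of $Z$ given $(Z_j,Q)$. Then
$$I(\tilde V;Z|Q)=I(\tilde V;Z_j|Q)=I(V;Z_j|Q).$$
For $k\ne j$, the pair $(m_{jk},m_{kj})$ belongs to both $Z_j$ and $Z_k$. Hence $I(\tilde V;Z_k|Q)\ge I(V;m_{jk},m_{kj}|Q)$. Applying (3) to $\tilde V$ gives (5).

For the second claim, take $V=(m_{jk},m_{kj})$ in (3). This gives $(c_j+c_k)H(V|Q)\le H(V|Q)$. ∎

We now move $\mathbf c$ slowly until the genies have revealed every message. Let $\mathbf c^0=\mathbf 0,\mathbf c^1,\dots,\mathbf c^M$ be points of $[0,1]^K$ such that consecutive points differ by at most $\delta$ in each coordinate. A pair $\{j,k\}$ is **closed** at step $i$ if $c^{i'}_j+c^{i'}_k>1$ for some $i'\le i$. Otherwise it is **open**.

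**Lemma 3.** *Suppose that all pairs are closed at step $M$. Let $\ell_{jk}\ge0$ satisfy $\ell_{jk}+\ell_{kj}\le1$. Suppose that for $0\le i<M$ there are $\boldsymbol\mu^i\in\mathbb R_+^K$ and $\boldsymbol\lambda^i\in[0,1]^K$, with $\boldsymbol\lambda^i$ coordinatewise nondecreasing in $i$, for which the following holds. Omitting the index $i$ and writing $\pi_{jk}=\mu_jc_k+\mu_kc_j$,*
$$\lambda_j\ge c_j+\mu_j(1-c_j)\tag{6}$$
*for every $j$, and*
$$\lambda_j-\pi_{jk}\le\ell_{jk},\qquad \lambda_j+\lambda_k-\pi_{jk}\le1\tag{7}$$
*for both orders of every open pair. Then every $\mathbf R\in\mathcal C$ satisfies*
$$B+\sum_{j\neq k}(1-\ell_{jk})d_{jk}\le n_1+2\delta R_\Sigma.\tag{8}$$

*Proof.* Order each pair so that $R_{jk}\ge R_{kj}$, and set $w_{jk}=\ell_{jk}$ and $w_{kj}=1-\ell_{jk}$. Then $w\ge\ell$ in both directions, and
$$\sum_{j\ne k} w_{jk}R_{jk}=B+\sum_{j\ne k}\ell_{jk}d_{jk}.\tag{9}$$

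Starting from $Q_0$, apply Lemma 1 repeatedly to obtain a $\mathbf c^i$-stable $Q_i$ containing $Q_{i-1}$. By Lemma 2, $Q_i$ determines the messages of every pair that is closed at step $i$. In particular, $H(Z|Q_M)=0$.

Fix $i<M$ and put
$$\Delta=I(Q_{i+1};Z|Q_i),\quad \Delta_j=I(Q_{i+1};Z_j|Q_i),\quad \Delta_{jk}=I(Q_{i+1};m_{jk}|Q_i).$$
With $\mathbf c=\mathbf c^i$, inequality (4) gives $\Delta\le\sum_j(c_j+\delta)\Delta_j$. Next, apply (5) with $Q=Q_i$ and $V=Q_{i+1}$, multiply by $\mu_j$, and sum over $j$. By (6),
$$\sum_{j<k}\pi_{jk}\max\{\Delta_{jk},\Delta_{kj}\}\le\sum_j(\lambda_j-c_j)\Delta_j .$$
Combining these two inequalities,
$$\begin{aligned}\Delta\le{}&\delta\sum_j\Delta_j+\sum_j\lambda_j\Big(\Delta_j-\sum_{k\ne j}\Delta_{jk}\Big)\\&+\sum_{j<k}\Big[\lambda_j\Delta_{jk}+\lambda_k\Delta_{kj}-\pi_{jk}\max\{\Delta_{jk},\Delta_{kj}\}\Big].\end{aligned}\tag{10}$$

Each square bracket is at most $w_{jk}\Delta_{jk}+w_{kj}\Delta_{kj}$. For a closed pair, both quantities vanish. For an open pair with, say, $\Delta_{jk}\ge\Delta_{kj}$, the bracket equals
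$$(\lambda_j-\pi_{jk})(\Delta_{jk}-\Delta_{kj})+(\lambda_j+\lambda_k-\pi_{jk})\Delta_{kj},$$
and the claim follows from (7) and $w_{jk}+w_{kj}=1$.

To handle the second sum in (10), define
$$s_j^i=\sum_{k\ne j}H(m_{jk}|Q_i)-H(Z_j|Q_i)+n\epsilon_n .$$
By (2), $s^i_j\ge0$. Also $s_j^M=n\epsilon_n$ and $\Delta_j-\sum_k\Delta_{jk}=s_j^{i+1}-s_j^i$. Summation by parts gives
$$\sum_{i=0}^{M-1}\lambda_j^i(s_j^{i+1}-s_j^i)=\lambda_j^{M-1}s_j^M-\lambda_j^0s_j^0-\sum_{i=1}^{M-1}(\lambda_j^i-\lambda_j^{i-1})s_j^i\le n\epsilon_n .$$

Now sum (10) over $i$. The mutual informations telescope, and $\sum_jH(Z_j)=2nR_\Sigma$. We get
$$H(Z|Q_0)\le2\delta nR_\Sigma+Kn\epsilon_n+n\sum_{j\ne k} w_{jk}R_{jk}.$$
Insert (2) and (9), divide by $n$, and let $n\to\infty$ to obtain (8). ∎

A suitable path for $\mathbf c$ gives the outer bound.

**Theorem 1.** *For every $K$ and all gains, every $\mathbf R\in\mathcal C$ satisfies $\Lambda(B,N,U)\le n_1$. Equivalently, $L(\mathbf R)\ge\Lambda(B,N,U)$ for all $\mathbf R\ne\mathbf 0$.*

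*Proof.* Fix $v\in[1/\sqrt3,1)$ and put $\alpha=(1+v)^2/4$ and $\beta=(1-v)^2/4$. Then
$$\sqrt\alpha+\sqrt\beta=1,\qquad \tfrac23\le\alpha+\beta\le1,\qquad 0<\beta<\tfrac16 .$$
Let $\mathcal S=\{j:\rho_j>0\}$, and let $\mathcal T$ be its complement. Set $\ell_{jk}=\beta$ for messages from $\mathcal S$ to $\mathcal T$, $\ell_{jk}=\alpha$ for messages from $\mathcal T$ to $\mathcal S$, and $\ell_{jk}=1/3$ inside either set.

Give weight $c_j=x$ to the users in $\mathcal T$ and $c_j=y$ to those in $\mathcal S$. Move $(x,y)$ in steps of at most $\delta\le\frac12$ from $(0,0)$ to $(1-2\beta,0)$, and from there to $(1-2\beta,\frac12)$. Take one last step to $y=\frac12+\delta$, which leaves no pair open. Before this last step, use the following multipliers.

| Stage | Range | $\mu_{\mathcal T}$ | $\lambda_{\mathcal T}$ | $\mu_{\mathcal S}$ | $\lambda_{\mathcal S}$ |
|---|---|---|---|---|---|
| 1 | $y=0,\ x\le\frac12$ | $\frac13$ | $\frac{1+2x}3$ | $\frac\beta{1-x}$ | $\mu_{\mathcal S}$ |
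| 2 | $y=0,\ \frac12<x\le1-2\beta$ | $0$ | $\max\{x,\frac23\}$ | $\min\{\frac\beta{1-x},\frac13\}$ | $\mu_{\mathcal S}$ |
| 3 | $x=1-2\beta,\ 0<y\le\frac12$ | $\frac{(2y-\beta)^+}{3y}$ | $1-2\beta+2\beta\mu_{\mathcal T}$ | $\frac13$ | $\frac{1+2y}3$ |

Both $\lambda_{\mathcal T}$ and $\lambda_{\mathcal S}$ lie in $[0,1]$ and are nondecreasing along the path. Condition (6) holds with equality, except for $\mathcal T$ in stage 2, where it reads $\max\{x,\frac23\}\ge x$. It remains to check (7).

*Pairs inside $\mathcal T$.* These are open only in stage 1. There $\pi=2x/3$, so $\lambda_{\mathcal T}-\pi=\frac13$ and $2\lambda_{\mathcal T}-\pi=\frac{2+2x}3\le1$.

*Pairs inside $\mathcal S$.* In stages 1 and 2, we have $\pi=0$ and $\lambda_{\mathcal S}\le\frac13$. In stage 3, the preceding calculation applies with $y$ in place of $x$.

*Mixed pairs.* Here $\pi=x\mu_{\mathcal S}+y\mu_{\mathcal T}$. It suffices to show that
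$$\lambda_{\mathcal S}-\pi\le\beta,\qquad\lambda_{\mathcal T}\le1-\beta,\qquad\lambda_{\mathcal T}-\pi\le\alpha.\tag{11}$$
In stages 1 and 2, the first two inequalities follow directly from the table. For the third, recall that $\frac23-\beta\le\alpha$. In stage 1, the bound $x/(1-x)\ge4x-1$ gives
$$\lambda_{\mathcal T}-\pi\le\tfrac23-\beta-(1-2x)\big(\tfrac13-2\beta\big)\le\alpha .$$

In stage 2, we have $\mu_{\mathcal S}\ge2\beta$, so $\pi\ge\beta$ and $\frac23-\pi\le\alpha$. We also need $x-\pi\le\alpha$. If $\mu_{\mathcal S}=\frac13$, then $x-\pi=\frac23x\le\frac23-\beta$. Otherwise the claim is
$$\frac\alpha x+\frac\beta{1-x}\ge1=(\sqrt\alpha+\sqrt\beta)^2,$$
which is the Cauchy–Schwarz inequality.

In stage 3, mixed pairs are open only when $y\le2\beta$. Then $\mu_{\mathcal T}\le\frac12$, so $\lambda_{\mathcal T}\le1-\beta$. Furthermore,
$$\lambda_{\mathcal S}-\pi=\frac{2y+2\beta-(2y-\beta)^+}3\le\beta,$$
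$$\lambda_{\mathcal T}-\pi=\frac{2-4\beta}3+\frac{(2\beta-y)(2y-\beta)^+}{3y}\le\frac23-\beta .$$
The last inequality uses $(2\beta-y)(2y-\beta)=\beta y-2(y-\beta)^2$. This proves (11).

Lemma 3 therefore applies for arbitrarily small $\delta$. The sum of $d_{jk}$ from $\mathcal S$ to $\mathcal T$ exceeds the sum in the opposite direction by exactly $U$. Since $\frac13\le\frac{\alpha+\beta}2$,
$$\sum_{j\ne k}\ell_{jk}d_{jk}\le\frac{\alpha+\beta}2N-\frac{\alpha-\beta}2U=\frac{1+v^2}4N-\frac v2U .$$
Substitute this in (8) and let $\delta\to0$. Taking the supremum over $v$ and using (1) gives $\Lambda\le n_1$. The second statement follows because $\Lambda$ is homogeneous of degree one. ∎

## IV. Achievability

We use the three strategies of [3] and one more. To account for unequal gains, we give a label to each level that a strategy uses. A level labelled $j$ must be accessible to user $j$, and hence to users $1,\dots,j$.

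### A. Bi-directional, cyclic and uni-directional communication

Users $j<k$ exchange one bit each on a single level labelled $k$. The relay returns the sum of the two bits.

In a cycle on users $j<k<l$, each user sends one bit, and two levels are used, labelled $k$ and $l$. In the uplink, user $j$ sends its bit on both levels, while $k$ and $l$ each use their own level. The relay can then form all three pairwise sums. On the level of $k$, it returns the sum of the bit sent by $k$ and the bit wanted by $k$. It does the same for $l$. User $j$ hears two distinct pairwise sums and so knows all three. Thus all three users decode.

A uni-directional bit is forwarded on one level, which we label $K$.

These strategies cannot meet Theorem 1 when $0<U\le N/\sqrt3$, even if they are supplemented by cycles of any length $r$ on $r-1$ levels as in [5]. To see this, price the larger message of each pair at $\frac23$ per bit and the other at $\frac13$, breaking ties arbitrarily. Add $\frac13$ for messages from $\mathcal S$ to $\mathcal T$, and subtract $\frac13$ for messages from $\mathcal T$ to $\mathcal S$. All prices lie in $[0,1]$, and the adjustments cancel around every cycle. The bits carried by each strategy therefore have a total price no greater than its number of levels. Hence any combination of these strategies needs at least
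$$B+\tfrac23N+\tfrac13U\tag{12}$$
levels.

### B. Grid communication

Fix integers $q$ and $a$ with $0\le a<q/2$, and put $u=1-2a/q$. Take $q$ row users and $q$ column users, each set indexed by $\mathbb Z_q$. Arrange $q^2$ message symbols from $\mathbb F_{2^s}$, where $2^s\ge q$, in a square array. Entry $(r,t)$ goes from row user $r$ to column user $t$ if $t-r\in\{0,\dots,a-1\}$, and in the opposite direction otherwise. A row user thus knows $a$ entries of its row and wants the others. A column user knows $q-a$ entries of its column and wants the others.

Choose distinct field elements $\xi_0,\dots,\xi_{q-1}$. Let $\mathcal W$ be the space of arrays $(F(\xi_r,\xi_t))_{r,t}$, where the polynomial $F$ has degree less than $q-a$ in its first variable and less than $a$ in its second. Its dimension is $a(q-a)$. Let $\mathbf H$ be a full-rank parity-check matrix of $\mathcal W$.

Each user applies $\mathbf H$ to the array that holds its own symbols and zeros elsewhere. All users transmit their results on the same levels, labelled $K$. Addition in $\mathbb F_{2^s}$ is bitwise, so the relay receives the syndrome of the whole array. It broadcasts this syndrome.

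Two arrays with the same syndrome differ by an element of $\mathcal W$. If this element vanishes at $a$ positions of a row, it vanishes on that row. If it vanishes at $q-a$ positions of a column, it vanishes on that column. Hence every user decodes.

With each message at unit rate, this strategy carries total traffic $q^2$. Each column user has surplus $uq$, and each row user has surplus $-uq$. The number of levels used is
$$q^2-a(q-a)=\frac{3+u^2}4\,q^2.\tag{13}$$
Every rational $u\in(0,1]$ can be obtained in this way.

### C. Assignment of levels

A **plan** gives nonnegative weights to instances of the four strategies. Its **load** on $(j,k)$ is the total weight of the instances that carry a message from $j$ to $k$. Its **cost** is the weighted number of levels.

**Lemma 4.** *Suppose that a plan has load at least $\mathbf R$ and that, for each $k$, its levels with labels at least $k$ have total weight at most $n_k$. Then $\mathbf R\in\mathcal C$.*

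*Proof.* As in [2], [3], a block of $\tau$ channel uses is a DYC with gains $\tau n_j$. Multiply each weight by $\tau$ and round it down to a multiple of the corresponding symbol length. Starting from level 1, assign levels in decreasing order of label. By hypothesis, every level labelled $k$ gets an index at most $\tau n_k$. The relay answers each block in the following block. The losses from rounding and from this delay vanish as $\tau$ and the number of blocks grow. ∎

With equal gains, it follows that $L(\mathbf R)$ is at most the cost of any plan whose load is at least $\mathbf R$.

**Theorem 2.** *Let $B\ge0$, $N>0$, $0\le U\le N$ and $\varepsilon>0$. There are a number of users $K$ and a tuple $\mathbf R$ with statistics $(B,N,U)$ such that $L(\mathbf R)\le\Lambda(B,N,U)+\varepsilon$ in the DYC with equal gains.*

*Proof.* Let $u_0=\max\{U/N,1/\sqrt3\}$, and take a rational $u\in[u_0,1]$. On disjoint sets of users, place a bi-directional exchange of rate $B$, a grid with parameter $u$ and total traffic $U/u$, and a three-user cycle with total traffic $N-U/u$. The statistics are $(B,N,U)$. By (13), the cost is
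$$B+\frac23N+\Big(\frac1{12u}+\frac u4\Big)U.\tag{14}$$
This expression is continuous in $u$ and equals $\Lambda(B,N,U)$ at $u=u_0$. ∎

### D. Random demands

The traffic in Theorem 2 was chosen to suit the strategies. We now show that typical traffic meets the bound as well.

**Theorem 3.** *Let the pairs $(R_{jk},R_{kj})$, $j<k$, be independent, with a fixed common law that is nonnegative, bounded, and invariant under exchanging the two coordinates. Assume that $\sigma^2=\mathbb E(R_{12}-R_{21})^2>0$. Suppose that, for some fixed $\delta_0>0$, the gains satisfy*
$$\frac{n_k}{n_1}\ge\min\Big\{1,\ 1+\delta_0-\Big(\frac{k-1}K\Big)^2\Big\}\quad\text{for all }k,\tag{15}$$
*as equal gains do. Then*
$$L(\mathbf R)=B+\frac23N+\frac U{2\sqrt3}+o_P(K^{3/2}).$$
*Explicitly, with $\bar\ell=\mathbb E\big[\min\{R_{12},R_{21}\}+\frac23|R_{12}-R_{21}|\big]$,*
$$L(\mathbf R)=\frac{\bar\ell}2K^2+\frac{\sigma}{2\sqrt{6\pi}}K^{3/2}+o_P(K^{3/2}).$$

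*Proof.* The lower bound follows from Theorem 1. For the upper bound, fix a grid with rational parameter $u\in(0,1)$. We construct a plan whose cost is (14) plus $o_P(K^{3/2})$, and show that it fits the gains. Since $u$ can be arbitrarily close to $1/\sqrt3$, this suffices.

Constants may depend on the grid and on the law of the demands. For vectors or matrices, $\approx$ means that the absolute values of the entries of the difference sum to $o_P(K^{3/2})$. The imbalance of a matrix $\mathbf A$ is $\mathbf A\mathbf 1-\mathbf A^{\mathsf T}\mathbf 1$.

*Step 1: Estimates.* Let $\nu=\mathbb E\,d_{12}>0$, and define
$$\boldsymbol\Xi=\mathbf d-\nu\mathbf 1\mathbf 1^{\mathsf T},\qquad \eta_{jk}=\frac{(\mathbf d^2)_{kj}}{K\nu^2}-1 .$$
In the expansion of $\mathbb E\operatorname{tr}[(\boldsymbol\Xi\boldsymbol\Xi^{\mathsf T})^2]$, all terms with four distinct indices vanish, so this expectation is $O(K^3)$. For $j\ne k$, the entry $(\mathbf d^2)_{kj}$ is a sum of $K-2$ independent bounded terms of mean $\nu^2$. Each $\rho_j$ is a sum of $K-1$ i.i.d. terms of mean zero and variance $\sigma^2$. Markov's inequality now gives
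$$\|\boldsymbol\Xi\|_{\rm op}=O_P(K^{3/4}),\qquad\|\boldsymbol\eta\|=O_P(\sqrt K),\qquad\|\boldsymbol\rho\|=O_P(K).\tag{16}$$

Changing one pair of demands changes each of $B$, $N$ and $U$ by $O(1)$. By the Efron–Stein inequality, their variances are $O(K^2)$. The central limit theorem and uniform integrability give $\mathbb E\rho_j^+\sim\sigma\sqrt{K/(2\pi)}$. Therefore
$$B+\tfrac23N=\tfrac12\bar\ell K^2+O_P(K),\qquad U=\Big(\frac\sigma{\sqrt{2\pi}}+o_P(1)\Big)K^{3/2}.\tag{17}$$
In particular, the two formulas in the theorem are equivalent.

*Step 2: Grids absorb the imbalance.* The vectors $\mathbf p^\pm=\boldsymbol\rho^\pm/U$ are probability vectors with disjoint supports. By (16) and (17), $\|\mathbf p^\pm\|^2=O_P(1/K)$.

With the demands held fixed, draw $q$ column users from $\mathbf p^+$ and $q$ row users from $\mathbf p^-$, all independently. Write $\mathbb E'$ for expectation over this draw. Let $X$ be the product of $d_{jk}/\nu$ over the $q^2$ messages of the resulting grid, with $X=0$ if a user is repeated. Give each placement the weight $XU/(uq^2)$ times its probability. Let $\mathbf g$ be the total load of these grids.

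If $J$ is the user in any fixed position of the grid, then
$$\mathbb E'\big|\mathbb E'[X|J]-1\big|=o_P(1).\tag{18}$$
Indeed, the left side is the maximum of $\mathbb E'[\phi(J)(X-1)]$ over functions with $|\phi|\le1$. Repetitions have probability $O_P(1/K)$, so we may replace $X$ by the unrestricted product. Now replace its factors by 1, one at a time. In each resulting difference, condition on all positions except the two ends of the factor being replaced. The other factors and $\phi$ then split into a bounded function of one end times a bounded function of the other. The difference is therefore $O(\|\boldsymbol\Xi\|_{\rm op}\|\mathbf p^+\|\|\mathbf p^-\|)=o_P(1)$, uniformly in $\phi$. This proves (18).

Each grid has $q$ positions with surplus $uq$ and $q$ positions with surplus $-uq$. Hence (18) gives
$$\mathbf g\mathbf 1-\mathbf g^{\mathsf T}\mathbf 1\approx\boldsymbol\rho,\qquad\sum_{j,k}g_{jk}=\frac Uu+o_P(K^{3/2}).\tag{19}$$
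Every placement that loads $(j,k)$ has $d_{jk}$ as a factor of its weight. Thus $\mathbf g=\mathbf d\circ\boldsymbol\gamma$, where $0\le\gamma_{jk}\le CU(p_j^+p_k^-+p_j^-p_k^+)$ for a constant $C$. It follows that $\|\boldsymbol\gamma\|=O_P(\sqrt K)$.

*Step 3: Cycles carry the rest.* Let $\boldsymbol\psi$ be a matrix with $\|\boldsymbol\psi\|=O_P(\sqrt K)$. Give the cycle $j\to k\to l\to j$ the possibly negative weight
$$\frac{d_{jk}d_{kl}d_{lj}}{K\nu^2}\,(1+\psi_{jk}+\psi_{kl}+\psi_{lj}).\tag{20}$$
With $\mathbf h=\mathbf d\circ\boldsymbol\psi$, the resulting load is
$$T_{jk}=(d_{jk}+h_{jk})(1+\eta_{jk})+\frac{d_{jk}\,(\mathbf h\mathbf d+\mathbf d\mathbf h)_{kj}}{K\nu^2}.$$
Substitute $\mathbf d=\nu\mathbf 1\mathbf 1^{\mathsf T}+\boldsymbol\Xi$ in the two matrix products. By (16), the terms containing $\boldsymbol\Xi$ have absolute sum $O(\|\mathbf h\|\|\boldsymbol\Xi\|_{\rm op})=O_P(K^{5/4})$. The terms $h_{jk}\eta_{jk}$ have absolute sum $O_P(K)$. Hence
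$$T_{jk}\approx d_{jk}(1+\eta_{jk})+h_{jk}+d_{jk}\frac{(\mathbf h\mathbf 1)_k+(\mathbf h^{\mathsf T}\mathbf 1)_j}{K\nu}.\tag{21}$$

We now choose $\boldsymbol\psi$ so that $\mathbf T\approx\mathbf d-\mathbf g$. Put
$$\mathbf f=(\mathbf d-\mathbf g)-(\mathbf d+\mathbf d\circ\boldsymbol\eta)=-\mathbf d\circ(\boldsymbol\gamma+\boldsymbol\eta).$$
The matrix $\mathbf d+\mathbf d\circ\boldsymbol\eta$ is the load of (20) at $\boldsymbol\psi=\mathbf 0$, so it has zero imbalance. By (19), $\mathbf f\mathbf 1\approx\mathbf f^{\mathsf T}\mathbf 1$. With a bar denoting the average of the entries of a vector, set
$$\mathbf z=\frac{\mathbf f\mathbf 1}{K\nu},\qquad\boldsymbol\zeta=\frac{\mathbf z}2-\frac{\bar z}6\mathbf 1,\qquad\psi_{jk}=-\gamma_{jk}-\eta_{jk}-\zeta_j-\zeta_k .$$
Since $\|\mathbf f\|=O_P(\sqrt K)$, we have $\|\boldsymbol\zeta\|=O_P(1)$ and $\|\boldsymbol\psi\|=O_P(\sqrt K)$, as required.

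Now $h_{jk}=f_{jk}-d_{jk}(\zeta_j+\zeta_k)$ and $\mathbf z=2\boldsymbol\zeta+\bar\zeta\mathbf 1$. Using (16) again,
$$\mathbf h\mathbf 1=K\nu(\mathbf z-\boldsymbol\zeta-\bar\zeta\mathbf 1)-\boldsymbol\zeta\circ(\boldsymbol\Xi\mathbf 1)-\boldsymbol\Xi\boldsymbol\zeta\approx K\nu\boldsymbol\zeta .$$
The same calculation, with $\mathbf f^{\mathsf T}\mathbf 1\approx\mathbf f\mathbf 1$, gives $\mathbf h^{\mathsf T}\mathbf 1\approx K\nu\boldsymbol\zeta$. Substituting in (21),
$$\mathbf T\approx\mathbf d+\mathbf d\circ\boldsymbol\eta+\mathbf f=\mathbf d-\mathbf g.\tag{22}$$

Because $(1+t)^-\le t^2$ for every real $t$, the negative weights in (20) have total magnitude $O(\|\boldsymbol\psi\|^2)=O_P(K)$. We replace them by zero, which preserves (22).

Complete the plan with a bi-directional exchange of rate $\min\{R_{jk},R_{kj}\}$ for each pair. Forward any remaining demand uni-directionally. By (22), this remainder is $o_P(K^{3/2})$ in total. By (13), (19) and (22), the cost of the plan is
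$$L'=B+\frac23\Big(N-\frac Uu\Big)+\frac{3+u^2}4\cdot\frac Uu+o_P(K^{3/2}),$$
which is (14) plus $o_P(K^{3/2})$.

*Step 4: The plan fits the gains.* Scale the plan by $n_1/L'$. The condition of Lemma 4 holds whenever $n_k=n_1$. For the other $k$, it suffices by (15) to show that, before scaling, the levels with labels below $k$ have weight at least $L'\big[(\frac{k-1}K)^2-\delta_0\big]$.

A bi-directional exchange among users $1,\dots,k-1$ uses one such level. A three-user cycle with 0, 1 or 3 messages among these users uses 0, 1 or 2 such levels, respectively. This is at least $\frac23$ of a level per message. By (19) and (22), the weight in question is therefore at least
$$\sum_{j<l<k}\Big(\min\{R_{jl},R_{lj}\}+\tfrac23|R_{jl}-R_{lj}|\Big)-O_P(K^{3/2}).$$
By Hoeffding's inequality, a union bound and (17), this equals $L'(\frac{k-1}K)^2+o_P(K^2)$, uniformly in $k$. Lemma 4 thus applies with probability tending to one, and gives $L(\mathbf R)\le L'$. ∎

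By (12) and (17), every combination of cyclic and uni-directional communication, including bi-directional exchanges, misses this optimum by order $K^{3/2}$ levels.

The earlier genie-aided bounds are further from it. For equal gains they state that $\sum_{i<j}R_{p_ip_j}\le n_1$ for each ordering $p$ of the users [3]–[5]. For the demands of Theorem 3, Hoeffding's inequality shows that all $K!$ of these sums are simultaneously $B+N/2+o_P(K^2)$. They fall short of $L(\mathbf R)$ by $N/6+o_P(K^2)$. Hence the description by orderings, stated in [5] for the MIMO Y-channel, does not extend to the DYC with many users.

## V. Summary

We derived an outer bound for the $K$-user deterministic Y-channel that accounts for the imbalance between what the users send and receive. It holds for all gains and all codes, and it is the best bound in terms of $(B,N,U)$ that is valid for all $K$. For the random demands and the gains of Theorem 3, it determines the required number of levels through the second-order term. In that setting the bi-directional and cyclic strategies of [3] are retained, while grid communication takes over almost all the work of the uni-directional strategy. This lowers the price of a unit of imbalance from at least $1/3$ of a level to the optimal value $1/(2\sqrt3)$.

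## References

[1] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[2] A. S. Avestimehr, A. Khajehnejad, A. Sezgin, and B. Hassibi, "Capacity region of the deterministic multi-pair bi-directional relay network," arXiv:0903.2653.

[3] A. Chaaban and A. Sezgin, "The capacity region of the linear shift deterministic Y-channel," arXiv:1106.3402.

[4] A. A. Zewail, Y. Mohasseb, M. Nafie, and H. El Gamal, "Using network coding to achieve the capacity of deterministic relay networks with relay messages," arXiv:1404.4761.

[5] A. Chaaban and A. Sezgin, "Cyclic communication and the inseparability of MIMO multi-way relay channels," arXiv:1510.03380.

[6] M. J. Neely, A. S. Tehrani, and Z. Zhang, "Dynamic index coding for wireless broadcast networks," arXiv:1108.1977.

[7] H. Yu and M. J. Neely, "Duality codes and the integrality gap bound for index coding," arXiv:1307.2295.

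[8] C. Nair, "Upper concave envelopes and auxiliary random variables," *Int. J. Adv. Eng. Sci. Appl. Math.*, 2013.

[9] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.

[10] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[11] N. Prakash and M. N. Krishnan, "The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$," in *Proc. IEEE ISIT*, 2015.

[12] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inf. Theory*, 1954.

[13] C. Tian, B. Sasidharan, V. Aggarwal, V. A. Vaishampayan, and P. V. Kumar, "Layered exact-repair regenerating codes via embedded error correction and block designs," *IEEE Trans. Inf. Theory*, 2015.

[14] C. Cao, "A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks," arXiv:2612.40124.
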